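# Partial Smoothing in L₁-norm Clustering: A Counterexample and a Short Convergence Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

*The convergence theorem for the L₁-norm clustering algorithm of Bagirov and Taheri is examined. It asserts that limits of stationary points of partially smoothed cluster functions are Clarke stationary for the original functions. A six-point data set shows that this is false if the inner solver is only required to return a Clarke stationary point without increasing the objective. Under that requirement, the limit points are proved to be critical in the sense of DC programming. A finite coordinate search is then added to each iteration. For the corrected algorithm, a short elementary proof shows that every limit point is a local minimizer, and hence Clarke stationary.*

***Keywords**: Cluster analysis, DC optimization, Hyperbolic smoothing, Clarke stationarity, Coordinate search.*

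## 1. Introduction

Center-based clustering represents a finite data set by $k$ centers, chosen so that the average distance from a data point to its nearest center is small. When distance is measured in the $L_1$-norm, the best center of a fixed cluster is a coordinatewise median, which leads to the $k$-median algorithm [11]. The objective is a difference of convex (DC) functions, and both components are nonsmooth.

Bagirov and Taheri [2] apply hyperbolic smoothing [14] to the first component. They compute a Clarke stationary point of the resulting function by an inner solver, Algorithm 3 of [3], and let the smoothing parameter tend to zero. Their main theorem (Propositions 9 and 10 of [2]) states that, if the initial level set is bounded, every limit point is Clarke stationary for the unsmoothed problem. The proof rests on Propositions 4 and 8 of [2], which assert a form of gradient consistency (see [5] for this notion).

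We do not prove that theorem as stated. Propositions 4 and 8 of [2] are false. The theorem itself is false when the inner solver is specified, as in the proof in [2], only by stationarity of its output and descent. We have not traced the internal steps of the solver of [3], so we do not exclude that particular rules for its subgradients and step lengths avoid the bad limits. No such rules are stated or used in [2]. We show instead that one extra step in the algorithm yields a stronger conclusion by a much shorter argument.

The gap between criticality and Clarke stationarity is well known. Joki et al. [9] designed an escape procedure to close it, and Tian and So [13] characterized when the subdifferential sum rule is exact for piecewise affine DC functions. Our correction is closest to the work of Aragón Artacho, Campoy and Vuong [1]. Following Beck and Hallak [4], they add a direct search to a DC algorithm with a smooth first component in order to reach directional stationarity. Yuan [15] allows a separable nonsmooth term and derives directional from coordinatewise stationarity under a bounded nonconvexity assumption.

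Greenstein and Hallak [8] obtain directional stationarity almost surely by adding a random trial step to an arbitrary method. Feng and Yuan [7] obtain it by random perturbations and apply their method to $k$-medians. Testing every active convex piece is an idea of Pang, Razaviyayn and Alvarado [10]. Thus the idea of an added search is not ours. We use a deterministic version that has no step-size parameter and allows the smoothing parameter to decrease at any rate.

This paper contributes: (i) a counterexample, in the sense just described, for both the clustering problem and the auxiliary clustering problem, (ii) a proof that the unchanged algorithm has critical limit points, and (iii) a corrected algorithm whose limit points are local minimizers. The proof of (iii) uses only monotonicity, continuity and medians. It also gives inf-stationarity, which is left for future research in [2].

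Section 2 states the problems. Section 3 contains results (i) and (ii), Section 4 contains (iii), and Section 5 concludes.

Subscripts denote coordinates, and $e_l$ is the $l$-th unit vector. For a locally Lipschitz function $F$ on $\mathbb R^N$, put
$$F^0(x,u)=\limsup_{z\to x,\ \alpha\downarrow0}\frac{F(z+\alpha u)-F(z)}{\alpha},\qquad \partial F(x)=\{\xi:\langle\xi,u\rangle\le F^0(x,u)\ \ \forall u\}.$$
We use three facts from [6, Sections 2.2 and 2.3]. For convex $F$, this is the usual subdifferential. We always have $\partial(-F)=-\partial F$. If $\psi$ is continuously differentiable near $x$, then $\partial(\psi+F)(x)=\nabla\psi(x)+\partial F(x)$.

Let $F=G-H$ with $G$ and $H$ convex. A point $x$ is *critical* if $\partial G(x)\cap\partial H(x)\ne\emptyset$, *Clarke stationary* if $0\in\partial F(x)$, and *inf-stationary* if $\partial H(x)\subseteq\partial G(x)$.

## 2. DC Representations of the Clustering Problems

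Let $A\subset\mathbb R^n$ consist of $m\ge1$ points, and let $d(u,v)=\sum_{i=1}^n|u_i-v_i|$. The *clustering problem* is
$$\text{minimize}\quad f_k(x)=\frac1m\sum_{a\in A}\min_{s=1,\dots,k}d(c^s,a),\qquad x=(c^1,\dots,c^k)\in\mathbb R^{nk}.\tag{1}$$
Given a solution of the problem with $k-1$ centers, let $r^a$ be the distance from $a$ to the nearest of them. The *auxiliary clustering problem* is
$$\text{minimize}\quad \bar f_k(x)=\frac1m\sum_{a\in A}\min\{r^a,d(x,a)\},\qquad x\in\mathbb R^n.\tag{2}$$

We treat the two problems together. Let $F:\mathbb R^N\to\mathbb R$ be either objective, with $N=nk$ or $N=n$. Each variable $x_l$ is a coordinate of a center, and so corresponds to an attribute $i(l)\in\{1,\dots,n\}$. Let
$$T_l=\{a_{i(l)}:a\in A\}$$
be the set of values of that attribute. The DC representation used in [2] is $F=G-H$, where
$$G(x)=\gamma+\frac1m\sum_{a\in A}\sum_{l=1}^N|x_l-a_{i(l)}|.$$
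Here $\gamma=0$ for (1) and $\gamma=\frac1m\sum_a r^a$ for (2). The convex function $H$ is, respectively,
$$\frac1m\sum_{a\in A}\max_{s}\sum_{s'\ne s}d(c^{s'},a)\qquad\text{or}\qquad\frac1m\sum_{a\in A}\max\{r^a,d(x,a)\}.$$

## 3. Limit Points under Partial Smoothing

### 3.1. The Smoothed Problems

For $\tau>0$, define
$$G_\tau(x)=\gamma+\frac1m\sum_{a\in A}\sum_{l=1}^N\sqrt{(x_l-a_{i(l)})^2+\tau^2},\qquad F_\tau=G_\tau-H.$$
The function $G_\tau$ is smooth and strictly convex, and its partial derivatives lie in $(-1,1)$. Since $|t|\le\sqrt{t^2+\tau^2}\le|t|+\tau$, we have
$$F\le F_{\tau'}\le F_\tau\le F+N\tau\qquad\text{for }0<\tau'\le\tau,\tag{3}$$
and likewise for $G$. The rules recalled in Section 1 give
$$0\in\partial F_\tau(x)\iff\nabla G_\tau(x)\in\partial H(x).\tag{4}$$

Throughout, $\{\tau_j\}$ is a positive nonincreasing sequence tending to zero. With zero stopping tolerance, and with the inner solver described by its output, the algorithm of [2] reads as follows.

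**Algorithm 1.** Partial smoothing.

1. Choose $x^1\in\mathbb R^N$ and set $j:=1$.
2. Find $x^{j+1}$ such that $0\in\partial F_{\tau_j}(x^{j+1})$ and $F_{\tau_j}(x^{j+1})\le F_{\tau_j}(x^j)$.
3. Set $j:=j+1$ and return to Step 2.

The claim under examination is that every limit point of $\{x^j\}$ is Clarke stationary for $F$ whenever the set $\mathcal L(x^1)=\{x:F(x)\le F(x^1)\}$ is bounded.

### 3.2. A Counterexample

In this subsection, $k=2$ and $A=A^1\cup A^2\subset\mathbb R^4$, where
$$A^1=\{(1,0,0,1),\,(0,1,0,1),\,(0,0,1,0)\},\qquad A^2=\{(0,1,1,0),\,(1,0,1,0),\,(1,1,0,0)\}.$$
Put $p=(0,0,0,0)$ and $q=(1,1,1,0)$. In the order listed, the six points have distances $2,2,1,2,2,2$ from $p$ and $3,3,2,1,1,1$ from $q$.

The four attributes take the value one at $3,3,3$ and $2$ points, respectively. Hence $q$ is a coordinatewise median. It solves the one-center problem with total distance $11$, and we take $r^a=d(q,a)$ in (2). Let
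$$x^*=(p,q)\ \text{ for problem (1)},\qquad x^*=p\ \text{ for problem (2)},$$
and let $U=\{x:\sum_l|x_l-x_l^*|<1\}$.

**Proposition 1.** For this data set and either problem:

(a) $\mathcal L(x^1)$ is bounded for every $x^1\in U$;

(b) $0\notin\partial F(x^*)$;

(c) $0\in\partial F_\tau(x^*)$ for all $\tau\in(0,1]$.

Thus, if $\tau_1\le1$, the constant sequence $x^j=x^*$ satisfies Algorithm 1 and the level set assumption, but its limit is not Clarke stationary.

**Proof.** Consider problem (1). For each data point, the distances to $p$ and $q$ differ by one, so its nearest center does not change in $U$. Hence, on $U$,
$$6F=\sum_{a\in A^1}d(c^1,a)+\sum_{a\in A^2}d(c^2,a),\qquad 6H=\sum_{a\in A^2}d(c^1,a)+\sum_{a\in A^1}d(c^2,a).\tag{5}$$

(a) By (5), $6F(x^*)=8$ and $6F<8+3=11$ on $U$. At any point with $6F<11$, each center is nearest to some data point, since a single center gives total distance at least $11$. Each center is therefore within distance $11$ of $A$.

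(b) By (5), the variable $t=x_4$ enters $6F$ on $U$ only through the summand $|t|+2|t-1|$. Its slopes on $(-\infty,1)$ are $-3$ and $-1$. Thus $F^0(x^*,e_4)\le-1/6$, which excludes $0\in\partial F(x^*)$.

(c) By (5), $6H$ is a sum of functions of single coordinates on $U$, so $6\,\partial H(x^*)$ is a product of intervals. With $\theta=(1+\tau^2)^{-1/2}$, we obtain the following values.

| $l$ | $x_l^*$ | Summand of $6G$ | Summand of $6H$ | Factor of $6\,\partial H(x^*)$ | $6(\nabla G_\tau(x^*))_l$ |
|---|---|---|---|---|---|
| 1, 2, 3 | 0 | $3\lvert t\rvert+3\lvert t-1\rvert$ | $\lvert t\rvert+2\lvert t-1\rvert$ | $[-3,-1]$ | $-3\theta$ |
| 4 | 0 | $4\lvert t\rvert+2\lvert t-1\rvert$ | $3\lvert t\rvert$ | $[-3,3]$ | $-2\theta$ |
| 5, 6, 7 | 1 | $3\lvert t\rvert+3\lvert t-1\rvert$ | $2\lvert t\rvert+\lvert t-1\rvert$ | $[1,3]$ | $3\theta$ |
| 8 | 0 | $4\lvert t\rvert+2\lvert t-1\rvert$ | $\lvert t\rvert+2\lvert t-1\rvert$ | $[-3,-1]$ | $-2\theta$ |

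Since $1/2<\theta<1$, each entry of the last column lies in the interval beside it. Now (4) gives (c).

The functions $F$, $G$ and $H$ of problem (2) are obtained from those of problem (1) by fixing $c^2=q$. The same argument applies to them, using only the coordinates $l=1,\dots,4$. ■

**Remark 1.** Propositions 4 and 8 of [2] assert that every limit of subgradients of $F_\tau$, taken as $\tau\downarrow0$ at points tending to $x$, belongs to $\partial F(x)$. Parts (b) and (c) refute this, independently of any inner solver.

The error is in inequality (23) of [2]. It requires the difference quotients of a convex function at points $z$ near $\bar y$ to be uniformly close to those at $\bar y$. For $|\cdot|$, with direction $1$ and step $\alpha$, the quotient is $1$ at $\bar y=0$ and $-1$ at $z=-\alpha$.

The failure persists when the inner solver returns strict local minimizers.

**Proposition 2.** For this data set and either problem, there are a nonempty open set $Q\subset U$ and a number $\tau_0>0$ with the following property. If $x^1\in Q$ and $\tau_1\le\tau_0$, then Algorithm 1 admits a sequence $x^j\to x^*$ in which every $x^{j+1}$ is a strict local minimizer of $F_{\tau_j}$.

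**Proof.** Put
$$\epsilon=(1,1,1,-1,-1,-1,-1,1),\qquad \xi=\tfrac16(-1,-1,-1,-3,1,1,1,-1),$$
keeping only the first four coordinates for problem (2). Let
$$Q=\{x\in U:\epsilon_l(x_l-x_l^*)>0\text{ for all }l\}.$$
By the table, $H$ is affine on $Q$ with gradient $\xi$. Hence $F_\tau$ differs on $Q$ by a constant from $M_\tau=G_\tau-\langle\xi,\cdot\rangle$, which is smooth, separable and strictly convex.

Let $\tau\le1$ and consider the derivative of $s\mapsto6M_\tau(x^*+s\epsilon_le_l)$. For the four rows of the table, its values at $s=0$ are
$$1-3\theta,\qquad 2\theta-3,\qquad 1-3\theta,\qquad 1-2\theta,$$
all of which are negative. At any fixed $s\in(0,1)$, its limits as $\tau\downarrow0$ are $1,3,1,3$. For small $\tau$, it therefore has a unique zero, which is positive and tends to $0$ with $\tau$.

Consequently, for some $\tau_0>0$ and all $\tau\le\tau_0$, the function $M_\tau$ has a unique global minimizer $x(\tau)$, this point lies in $Q$, and $x(\tau)\to x^*$ as $\tau\downarrow0$. It is the unique minimizer of $F_\tau$ on the open set $Q$. Thus $x^{j+1}=x(\tau_j)$ satisfies Step 2 and has the stated properties. ■

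**Remark 2.** This sequence is forced if the inner solver is the classical DC algorithm [12], which replaces $x$ by the minimizer of $G_\tau-\langle\zeta,\cdot\rangle$ for some $\zeta\in\partial H(x)$. On $Q$ the only subgradient is $\xi$, so that method moves to $x(\tau)$ in one step and stays there.

### 3.3. Criticality of Limit Points

We return to an arbitrary data set. The standard closedness argument for convex subgradients gives a valid statement about the unchanged algorithm.

**Proposition 3.** Every limit point $\bar x$ of a sequence generated by Algorithm 1 is critical for $F=G-H$. If $G$ or $H$ is differentiable at $\bar x$, then $\bar x$ is Clarke stationary.

**Proof.** By (4), the vector $\xi^j=\nabla G_{\tau_j}(x^{j+1})\in[-1,1]^N$ satisfies, for all $z$,
$$G_{\tau_j}(z)-G_{\tau_j}(x^{j+1})\ge\langle\xi^j,z-x^{j+1}\rangle,\qquad H(z)-H(x^{j+1})\ge\langle\xi^j,z-x^{j+1}\rangle.$$
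Take a subsequence along which $x^{j+1}\to\bar x$ and $\xi^j\to\xi$. Since $G_{\tau_j}\to G$ uniformly, we get $\xi\in\partial G(\bar x)\cap\partial H(\bar x)$.

A convex piecewise affine function that is differentiable at $\bar x$ is affine near $\bar x$. If $G$ or $H$ is differentiable there, it follows that $\partial F(\bar x)=\partial G(\bar x)-\partial H(\bar x)\ni0$. ■

## 4. A Corrected Algorithm

### 4.1. The Algorithm and Its Convergence

Let $x[l,t]$ denote the point $x$ with its $l$-th coordinate replaced by $t$. Define
$$P(x)=\{x\}\cup\{x[l,t]:\ l=1,\dots,N,\ t\in T_l\}.$$
This set has at most $mN+1$ points. The correction is to start the inner solver from the best of them.

**Algorithm 2.** Partial smoothing with coordinate search.

1. Choose $x^1\in\mathbb R^N$ and set $j:=1$.
2. Choose a minimizer $z^j$ of $F_{\tau_j}$ over $P(x^j)$.
3. Find $x^{j+1}$ such that $0\in\partial F_{\tau_j}(x^{j+1})$ and $F_{\tau_j}(x^{j+1})\le F_{\tau_j}(z^j)$.
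4. Set $j:=j+1$ and return to Step 2.

The next theorem replaces Propositions 9 and 10 of [2]. Of the results in Section 3, its proof uses only inequality (3).

**Theorem 1.** For problem (1) or (2), every limit point of a sequence generated by Algorithm 2 is a local minimizer of $F$. In particular, it is Clarke stationary and inf-stationary. This remains true if the stationarity requirement in Step 3 is dropped.

**Proof.** Let $\bar x$ be a limit point and put $v_j=F_{\tau_j}(x^j)$. By (3) and Steps 2 and 3,
$$v_{j+1}\le F_{\tau_j}(x^{j+1})\le F_{\tau_j}(z)\qquad\text{for all }z\in P(x^j).$$
The choice $z=x^j$ shows that $\{v_j\}$ is nonincreasing. Along a subsequence with $x^j\to\bar x$, inequality (3) gives $v_j\to F(\bar x)$, so the whole sequence $\{v_j\}$ has this limit. Choosing $z=x^j[l,t]$ and passing to the limit along the same subsequence, we obtain
$$F(\bar x)\le F(\bar x[l,t])\qquad\text{for all }l\text{ and all }t\in T_l.\tag{6}$$

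Select, for each $a\in A$, one of the terms under the minimum in (1) or (2). Each selection gives a function
$$\Phi(x)=\text{const}+\sum_{l=1}^N\varphi_l(x_l),\tag{7}$$
and $F$ is the minimum of these finitely many functions. Each $\varphi_l$ is a possibly empty sum of terms $|x_l-t|/m$ with $t\in T_l$. It attains its minimum at some $t_l\in T_l$: take a median, or any point of $T_l$ if the sum is empty.

If $\Phi(\bar x)=F(\bar x)$, then (6) gives, for each $l$,
$$\Phi(\bar x)\le F(\bar x[l,t_l])\le\Phi(\bar x[l,t_l]),$$
that is, $\varphi_l(\bar x_l)\le\varphi_l(t_l)$. Thus $\bar x$ minimizes every summand in (7), and $\Phi\ge F(\bar x)$ everywhere. If instead $\Phi(\bar x)>F(\bar x)$, then $\Phi>F(\bar x)$ near $\bar x$ by continuity. Taking the minimum over all $\Phi$ shows that $\bar x$ is a local minimizer.

Local minimality gives $F^0(\bar x,u)\ge0$ for all $u$, so $0\in\partial F(\bar x)$. For $\xi\in\partial H(\bar x)$ and $z$ near $\bar x$, it also gives
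$$G(z)-G(\bar x)\ge H(z)-H(\bar x)\ge\langle\xi,z-\bar x\rangle.$$
By convexity, $\xi\in\partial G(\bar x)$. ■

In the example of Section 3.2, replacing $x_4^*=0$ by $1$ lowers $6F$ from $8$ to $7$. Thus (6) excludes $x^*$ as a limit point.

### 4.2. Existence of Limit Points

Proposition 3 and Theorem 1 need no assumption on level sets. The next proposition shows that they are not vacuous.

**Proposition 4.** The following statements hold for both algorithms.

(a) Every sequence generated is bounded.

(b) If $\mathcal L(x^1)$ is bounded and $\tau_1$ is sufficiently small, then the sets $\{x:F_{\tau_j}(x)\le F_{\tau_j}(x^j)\}$ lie in one bounded set, and an admissible $x^{j+1}$ exists at every iteration.

**Proof.** Descent and (3) give $F(x^j)\le F_{\tau_j}(x^j)\le v_1$, where $v_1=F_{\tau_1}(x^1)$.

(a) Let $c$ be one of the centers forming $x=x^{j+1}$; in problem (2), $c=x$. If $d(c,a)$ attains the minimum in the term of some $a\in A$, then $d(c,a)\le mv_1$.

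Otherwise, $F$ does not depend on $c$ near $x$. If a coordinate $x_l$ of $c$ lay outside $[\min T_l,\max T_l]$, then $H=G-F$ would have partial derivative $\pm1$ with respect to $x_l$. This contradicts (4), because the partial derivatives of $G_{\tau_j}$ lie in $(-1,1)$. In both cases, $c$ lies in a bounded set independent of $j$.

(b) Each function $\Phi$ in (7) attains its minimum, and is either coercive or independent of some coordinate. In the second case $\min\Phi>F(x^1)$, since otherwise $\mathcal L(x^1)$ would contain a line. Choose $\eta>0$ such that $F(x^1)+\eta<\min\Phi$ for all $\Phi$ of the second kind. Then $\{F\le F(x^1)+\eta\}$ is a finite union of level sets of coercive functions, so it is bounded.

If $N\tau_1\le\eta$, then by (3) this set contains every set $\{F_{\tau_j}\le F_{\tau_j}(x^j)\}$. In particular, $F_{\tau_j}$ has a global minimizer, which is one admissible choice of $x^{j+1}$. ■

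## 5. Conclusion

When a center shares a coordinate value with a point of another cluster, the two DC components have a common kink that cancels in their difference. Smoothing only the first component destroys this cancellation. It can create stationary points, and even strict local minimizers, whose limit is not Clarke stationary. Stationarity and descent in the smoothed problems therefore guarantee criticality of limit points, but not the conclusion claimed in [2].

A finite coordinate search at each iteration restores that conclusion and strengthens it to local minimality, with no analysis of the smoothed gradients. The search costs up to $mN+1$ function evaluations per outer iteration. Its practical performance on large data sets has not been tested here.
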